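\documentclass{article}
\usepackage{times,amsmath,amssymb}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\uE}{\overline{E}}
\newcommand{\lE}{\underline{E}}
\newcommand{\uP}{\overline{P}}
\newcommand{\lP}{\underline{P}}
\newcommand{\lift}[1]{\langle #1 \rangle}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}

\title{Concentration of Measure and Its Failure\\ under Epistemic Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a function with bounded differences of epistemically
independent variables concentrates between its own lower and upper
expectations. It does, with dimension-free Gaussian tails, whenever the
precise assessments in the marginal credal set define a simplex. This covers
all credal sets with nonempty interior and all variables with at most three
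values. For binary variables, McDiarmid's inequality holds with its usual
constant. For the credal set defined by any other system of precise
assessments, even the weak law of large numbers fails: some function of $n$
variables with unit differences exceeds its upper expectation by a constant
multiple of $n$ with probability at least $1/3$. Four-valued variables with a
known mean are an example, and so are non-signalling boxes. Relaxing such
assessments by $\theta$ restores concentration, with a constant of exact order
$1/\theta$.
\end{abstract}

\section{Introduction}

This paper studies concentration of measure for variables $X_1,\dots,X_n$ that
take values in a finite set $\X$ and share a marginal credal set $K$. The
only assumption on their joint behavior is {\em epistemic independence}
\cite{CMZ,Walley}:
\begin{equation}\label{eq:EI}
\mbox{for each $i$, the variables $(X_j)_{j\neq i}$ are epistemically
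irrelevant to $X_i$.}
\end{equation}
That is, observing the other variables leaves the model $K$ for $X_i$
unchanged. Lower and upper expectations are taken over the largest joint credal
set compatible with this judgement, the {\em independent natural extension}.

Sums are well understood. De Cooman and Miranda \cite{CM} proved laws of large
numbers for them. Cozman \cite{Cozman} showed that Hoeffding's and Azuma's
inequalities hold with their classical constants, even if irrelevance is
imposed only on lower and upper means (``weak irrelevance''). For real
variables with ranges of length at most $B_i$, and with
$\gamma_n\doteq\sum_i B_i^2$, his bound is
\[
\uP\Big(\sum_{i=1}^n (X_i-\uE[X_i])\geq\epsilon\Big)\leq e^{-2\epsilon^2/\gamma_n}.
\]

Stochastic independence gives much more. Say that $f$ has {\em differences}
$B_1,\dots,B_n$ if changing its $i$th argument changes its value by at most
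$B_i$. McDiarmid's inequality \cite{McDiarmid} says that every such function is
as concentrated as a sum. Its counterpart for upper expectations would be
\begin{equation}\label{eq:McD}
\uP\big(f-\uE[f]\geq\epsilon\big)\leq
\exp\Big(-\frac{2\epsilon^2}{\kappa\,\gamma_n}\Big),
\end{equation}
with $\kappa$ independent of $n$, $f$ and $\epsilon>0$ (we always assume
$\gamma_n>0$). Denote by $\kappa(K)$ the infimum of the constants $\kappa>0$
for which this holds under Assumption (\ref{eq:EI}), with $\kappa(K)=\infty$ if
there are none.

Epistemic independence lies between two models that satisfy Expression
(\ref{eq:McD}) with $\kappa=1$, each around its own upper expectation. The
smaller model is strong independence. Its measures are mixtures of products,
so McDiarmid's inequality applies to each component. The larger model is
forward irrelevance, where only $X_1,\dots,X_{i-1}$ are irrelevant to $X_i$.
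There the conditional upper expectations of $f$ form a supermartingale, and the
Azuma-type arguments of \cite{Cozman,CH} apply.

The forward bound does not settle the question for Assumption (\ref{eq:EI}),
because it is centered too high. Take binary variables with
$P(X_i=1)\in[1/3,2/3]$. The function $X_1+1\{X_1=X_2\}$ has upper expectation
$4/3$ under forward irrelevance. Conditioning on $X_2$ shows that it has upper
expectation $11/9$ under Assumption (\ref{eq:EI}). Summing over disjoint pairs
produces a gap of $n/18$, whereas Expression (\ref{eq:McD}) concerns deviations
of order $\sqrt n$.

The answer turns out to depend on the {\em precise} assessments in $K$, that is,
on the functions $g$ with $\lE[g]=\uE[g]$. Let $\hat K$ be the polytope of all
distributions that agree with these assessments. We prove the following.
\begin{itemize}
\item If $\hat K$ is a simplex, then $\kappa(K)<\infty$. For binary variables
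and for total variation balls, $\kappa(K)\leq1$
(Section \ref{sec:positive}).
\item If $K=\hat K$ and this polytope is not a simplex, then functions with unit
differences can exceed their upper expectations by a constant multiple of $n$
with probability at least $1/3$ (Section \ref{sec:negative}).
\end{itemize}
The second statement is the main contribution. Together the two give a complete
classification for credal sets defined by precise assessments. They also show
that four is the smallest number of values for which concentration can fail.

\section{Credal sets, slices, and precise assessments}\label{sec:basics}

All spaces are finite, so disintegrability is automatic. Distributions are
identified with their mass functions, and $\Delta$ is the set of distributions
on $\X$. We write $E_v[g]=\sum_x v(x)g(x)$ even if the array $v$ has negative
entries, and call $E_v[1]$ the {\em mass} of $v$. The total variation distance
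is $\|q-q'\|=\max_A|q(A)-q'(A)|$, so that
\[
|E_q[g]-E_{q'}[g]|\leq(\max g-\min g)\,\|q-q'\|.
\]
A {\em credal set} is a nonempty closed convex set $K\subseteq\Delta$. The set
of distributions within distance $\theta$ of $K$ is a credal set, denoted by
$K^\theta$.

A {\em slice in direction $i$} of an array on $\X^n$ is the function of $x_i$
obtained by fixing the other coordinates. Define
\[
K_n\doteq\{\mbox{distributions on $\X^n$ whose slices are all nonnegative
multiples of elements of $K$}\}.
\]
Thus the law of $X_i$ given the other variables lies in $K$ whenever it is
defined. The set $K_n$ is the credal set of the independent natural extension
\cite{CMZ}. We write $\uE_K[f]=\max_{P\in K_n}E_P[f]$ and
$\lE_K[f]=-\uE_K[-f]$, similarly for probabilities, and we drop the subscript
when $K$ is clear. Summing over slices shows that, if $P\in K_n$ and $g\geq0$
does not depend on $x_i$, then for any function $m$ on $\X$,
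\begin{equation}\label{eq:factor}
\lE[m]\,E_P[g]\leq E_P[g\,m(X_i)]\leq\uE[m]\,E_P[g].
\end{equation}

Let $V$ be the linear span of $K$. Then $\hat K=V\cap\Delta$. We call $K$
{\em precisely assessed} if $K=\hat K$, that is, if $K$ is defined by fixing the
expectations of some functions. We use three elementary facts.
\begin{itemize}
\item[(F1)] An array has all its slices in $V$ if and only if it belongs to
$V^{\otimes n}$. (Projecting onto $V$ in any coordinate leaves such an array
unchanged.) So if $K$ is precisely assessed, $K_n$ is the set of all
distributions in $V^{\otimes n}$.
\item[(F2)] Every facet of $\hat K$ has the form $\{q\in\hat K:q(x)=0\}$ for some
$x\in\X$.
\item[(F3)] A linear functional on $V$ that is nonnegative on $\hat K$ has the
form $v\mapsto E_v[m]$ with $m\geq0$. This is Farkas' lemma.
\end{itemize}

\begin{Example}\label{ex:mean}
Let $\X=\{-2,-1,1,2\}$ and let $K$ consist of the distributions with mean zero.
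Membership in $K_n$ says that each variable has mean zero given all the others.
This is the symmetric form of weak irrelevance, with a precise mean. The set
$K$ is a quadrilateral, and each of its vertices is supported on one negative
and one positive value.
\end{Example}

\begin{Example}\label{ex:box}
Let $\X=\{0,1\}^2$, and regard an outcome as a question and an answer. Let $K$
require only that the question be uniform. Then $K$ is a square. The elements
of $K_n$ are exactly the $n$-party non-signalling boxes \cite{PR} supplied with
independent uniform questions: the joint law of the other parties' answers does
not depend on the question put to party $i$.
\end{Example}

\section{Credal sets with concentration}\label{sec:positive}

\subsection{Concentration inequalities}

The first inequality applies when one distribution satisfies all the assessments
with some slack. The proof tilts a joint distribution towards large values of
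$f$, and then returns it to $K_n$ by resampling a few coordinates. Controlling
a tilted measure through a coupling is the idea behind Marton's transportation
method \cite{Marton}. Here the coupling may end anywhere in $K_n$. This freedom
is needed, since a member of $K_n$ need not concentrate around its own mean.

\begin{Theorem}\label{th:slack}
Let $K=\{q\in\Delta:E_q[g]\geq0\mbox{ for all }g\in\mathcal G\}$, where
$\max g-\min g\leq1$ for all $g\in\mathcal G$. Suppose that $p\in K$ and
$0<r\leq R$ satisfy
\[
E_p[g]\geq r\quad(g\in\mathcal G),\qquad \|q-p\|\leq R\quad(q\in K).
\]
Then, for all $P\in K_n$, all $f$ with differences $B_1,\dots,B_n$, and all $s>0$,
\begin{equation}\label{eq:mgf}
\ln E_P[e^{sf}]\leq s\,\uE[f]+\frac Rr\,\frac{s^2\gamma_n}{8}.
\end{equation}
Consequently $\kappa(K)\leq R/r$.
\end{Theorem}
{\em Proof.}
Let $P_s$ be the distribution proportional to $e^{sf}P$, and put $a_i=sB_i/4$.
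A nonzero slice of $P_s$ in direction $i$, once normalized, has the form
$q_s\propto e^{sh}q$, where $q\in K$ and $\max h-\min h\leq B_i$. For every event
$A$,
\[
\Big|\frac{d}{ds}\,q_s(A)\Big|=|\mathrm{Cov}_{q_s}(1_A,h)|\leq B_i/4 .
\]
Hence the normalized slices of $P_s$ in direction $i$ lie in $K^{a_i}$.

Let $T_i$ be the operation that replaces $X_i$ by an independent draw from $p$
with probability $t_i=a_i/(a_i+r)$. It turns a normalized slice $q'\in K^{a_i}$ in
direction $i$ into $(1-t_i)q'+t_ip$. This distribution lies in $K$, because it
gives each $g\in\mathcal G$ an expectation of at least $-(1-t_i)a_i+t_ir=0$. In a
direction $j\neq i$, each new slice is a nonnegative combination of old slices in
direction $j$. So $T_i$ preserves the property that the normalized slices in
direction $j$ lie in a given convex set. It follows that
$T_n\cdots T_1P_s\in K_n$.

At the moment when $T_i$ is applied, the normalized slices in direction $i$
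still lie in $K^{a_i}$, and so are within $R+a_i$ of $p$. Therefore $T_i$ changes
the expectation of $f$ by at most
\[
t_i(R+a_i)B_i=a_iB_i\,\frac{R+a_i}{r+a_i}\leq\frac Rr\,\frac{sB_i^2}{4}.
\]
Adding these changes,
\[
\frac{d}{ds}\ln E_P[e^{sf}]=E_{P_s}[f]\leq\uE[f]+\frac Rr\,\frac{s\gamma_n}{4}.
\]
Integration gives Expression (\ref{eq:mgf}). Markov's inequality with
$s=4r\epsilon/(R\gamma_n)$ then gives Expression (\ref{eq:McD}) with
$\kappa=R/r$. $\Box$

\medskip
If $K$ is the total variation ball of radius $r$ around $p$, take the functions
$g=1_A-p(A)+r$ and $R=r$. We get $\kappa(K)\leq1$, which is McDiarmid's
inequality with no loss in the constant. Every credal set of a binary variable
is such a ball or a single point. Hence {\em $\kappa(K)\leq1$ for all binary
variables}.

For an arbitrary $K$, the minimax theorem shows that $K^\theta$ is defined by the
inequalities $E_q[g]\geq\lE_K[g]-\theta$ for $0\leq g\leq1$. Taking any $p\in K$,
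$r=\theta$ and $R=1$,
\begin{equation}\label{eq:relax}
\kappa(K^\theta)\leq1/\theta\qquad(0<\theta\leq1).
\end{equation}

Precise assessments leave no slack. When they define a simplex, they can be
removed by passing to latent variables.

\begin{Theorem}\label{th:simplex}
If $\hat K$ is a simplex, then $\kappa(K)<\infty$. In particular, this holds if
$K$ has nonempty interior in $\Delta$, and it holds for every $K$ if $|\X|\leq3$.
\end{Theorem}
{\em Proof.}
The vertices $v_1,\dots,v_d$ of $\hat K$ form a basis of $V$. If $d=1$, then $K_n$
is a single product measure and McDiarmid's inequality applies. So let $d\geq2$,
and let $K'$ be the set of distributions $\pi$ on $\{1,\dots,d\}$ with
$\sum_j\pi(j)v_j\in K$.

As $K$ spans $V$, the set $K'$ has nonempty interior in its simplex. Choose
$p\in K'$ and $r\in(0,1]$ so that moving mass $r$ between any two points of $p$
gives an element of $K'$. Let $\mathcal G$ consist of all $g$ with
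$\max g-\min g=1$ and $\lE_{K'}[g]\geq0$. These functions define $K'$. Moving
mass $r$ from a maximizer of $g$ to a minimizer shows that $E_p[g]\geq r$. So
Theorem \ref{th:slack} applies to $K'$ with $R=1$.

By (F1), every $P\in K_n$ has an expansion
\begin{equation}\label{eq:latent}
P=\sum_{j_1,\dots,j_n}P'(j_1,\dots,j_n)\,v_{j_1}\otimes\dots\otimes v_{j_n},
\end{equation}
where $P'$ has mass one. By (F2), for each $j$ there is an outcome $x^j$ at which
$v_j$ is positive and the other vertices vanish. Evaluating $P$ at
$(x^{j_1},\dots,x^{j_n})$ shows that $P'\geq0$. The slice of $P$ in direction $i$
through that point is a positive multiple of
$\sum_{j_i}P'(j_1,\dots,j_n)v_{j_i}$, so $P'\in K'_n$. Conversely, Expression
(\ref{eq:latent}) maps $K'_n$ into $K_n$.

Let $f'(j_1,\dots,j_n)$ be the expectation of $f$ under
$v_{j_1}\otimes\dots\otimes v_{j_n}$. Then $f'$ has differences $B_1,\dots,B_n$,
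and $\uE_{K'}[f']=\uE_K[f]$. For a product measure, McDiarmid's moment bound
\cite{McDiarmid} states that $\ln E[e^{sf}]\leq sE[f]+s^2\gamma_n/8$. Combining it
with Expression (\ref{eq:mgf}),
\[
\ln E_P[e^{sf}]\leq\ln E_{P'}[e^{sf'}]+\frac{s^2\gamma_n}{8}
\leq s\,\uE_K[f]+\Big(1+\frac1r\Big)\frac{s^2\gamma_n}{8}.
\]
Hence $\kappa(K)\leq1+1/r$. Finally, if $K$ has nonempty interior then
$\hat K=\Delta$, and if $|\X|\leq3$ then $\hat K$ is a point, a segment or a
triangle. $\Box$

\subsection{Laws of large numbers}

Suppose Expression (\ref{eq:McD}) holds, and let $f_n$ be any functions on $\X^n$
with unit differences. Applying the inequality to $f_n$ and to $-f_n$ gives
\[
\lP\big(\lE[f_n]-n\epsilon<f_n<\uE[f_n]+n\epsilon\big)
\geq1-2e^{-2n\epsilon^2/\kappa}.
\]
We obtain a weak law of large numbers for nonlinear statistics: for all
$\epsilon>0$,
\begin{equation}\label{eq:weaklaw}
\lim_{n\to\infty}\lP\big(\lE[f_n]-n\epsilon<f_n<\uE[f_n]+n\epsilon\big)=1 .
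\end{equation}
The error terms are summable, so there is also a strong law. Take any countably
additive measure on infinite sequences whose $n$-dimensional marginals lie in
$K_n$. By the Borel--Cantelli lemma, the distance from $f_n$ to the interval
$[\lE[f_n],\uE[f_n]]$ is almost surely $o(n)$.

\section{Precise assessments without concentration}\label{sec:negative}

We now show that Expression (\ref{eq:weaklaw}) can fail. Through the proof of
Theorem \ref{th:failure}, $K$ is precisely assessed and is not a simplex.

The plan is to encode a fair bit in the variables so that changing it requires
changing a constant fraction of them. A family of local tests will ensure that
any member of $K_n$ that passes most tests leaves this bit nearly fair. The
function $f$ rewards one value of the bit and penalizes failed tests. No member
of $K_n$ can then gain on average, although some member collects the reward
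about half of the time.

\subsection{A block of variables that stores two bits}

The shape of $K$ is used only in the following lemma.

\begin{Lemma}\label{lem:geometry}
There are outcomes $x^0,x^1$, distributions $p,w\in K$, and arrays $u_0,u_1\in V$
of mass zero such that $w=p+u_0+u_1$ and:
\begin{itemize}
\item[(i)] $p+tu_0\in K$ and $p+tu_1\in K$ for all small $t>0$;
\item[(ii)] $p(x^0)=p(x^1)=u_0(x^1)=u_1(x^0)=0$;
\item[(iii)] $w(x^0)>0$ and $w(x^1)=\max_{q\in K}q(x^1)>0$.
\end{itemize}
\end{Lemma}
{\em Proof.}
The polytope $K$ has dimension at least two. Every vertex is missed by some
facet. If every facet missed just one vertex, each vertex would lie outside the
affine hull of the others, and $K$ would be a simplex. So some facet
$F=\{q\in K:q(x^1)=0\}$ misses at least two vertices. Let $w$ maximize $q(x^1)$
over $K$.

Each facet of $F$ is the intersection of $F$ with an adjacent facet of $K$.
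Suppose that $w$ lies in all these adjacent facets. For $q\in K$, put
$t=q(x^1)/w(x^1)\in[0,1]$. The array $q-tw$ lies in the span of $F$. It satisfies
the inequalities of the adjacent facets, and these define the cone over $F$
within that span. Hence $q$ is in the convex hull of $F$ and $w$, contrary to the
choice of $F$. So there is an adjacent facet $F'=\{q\in K:q(x^0)=0\}$ with
$w(x^0)>0$.

Take $p$ in the relative interior of $F\cap F'$. The evaluations at $x^0$ and
$x^1$ are linearly independent on $V$, so there is $u_0\in V$ with
$u_0(x^0)=w(x^0)$ and $u_0(x^1)=0$. Subtract a multiple of $p$ to make its mass
zero, and put $u_1=w-p-u_0$. Both $u_0$ and $u_1$ are nonnegative at $x^0$ and
$x^1$. Since $F$ and $F'$ are the only facets containing $p$, (i) follows. $\Box$

\medskip
The next lemma stores two bits $\alpha,\beta$ in a block of variables. The first
can be read from the outcome. The second can be read after a reweighting that
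preserves the mass of every element of $K_L$. The block carries no joint
information on the two bits, in the following sense. Call a function of
$(\alpha,\beta)\in\{0,1\}^2$ {\em additive} if it is a function of $\alpha$ plus a
function of $\beta$.

\begin{Lemma}\label{lem:block}
There is a function $m\geq0$ on $\X$, with $E_q[m]=1$ for all $q\in K$, that has
the following property. For every $\eta\in(0,1)$ there are an integer $L$, four
distributions $Q_{\alpha\beta}\in K_L$, indicator functions $a_0,a_1$ on $\X^L$,
and nonnegative functions $b_0,b_1$ on $\X^L$, such that:
\begin{itemize}
\item[(i)] $Q_{\alpha\beta}(x)$ is additive in $(\alpha,\beta)$ for every $x$;
\item[(ii)] $a_0+a_1=1$ and $b_0+b_1=m^{\otimes L}$;
\item[(iii)] $E_{Q_{\alpha\beta}}[a_\alpha]\geq1-\eta$ and
$E_{Q_{\alpha\beta}}[b_\beta]\geq1-\eta$.
\end{itemize}
\end{Lemma}
{\em Proof.}
Use the objects of Lemma \ref{lem:geometry}. Put $m_1=1_{\{x^1\}}/w(x^1)$. Since
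$E_q[m_1]\leq1$ on $K$, (F3) gives $m_0\geq0$ such that $m\doteq m_0+m_1$ satisfies
$E_v[m]=E_v[1]$ for all $v\in V$.

For a large integer $N$, define arrays of mass one in $V^{\otimes N}$ by
\[
S_{\alpha\beta}=\frac1N\sum_{i=1}^N
p^{\otimes(i-1)}\otimes(p+\alpha u_0+\beta u_1)\otimes p^{\otimes(N-i)} .
\]
Let $A$ be the indicator that $x^0$ does not occur. By Lemma \ref{lem:geometry},
\begin{equation}\label{eq:read}
E_{S_{\alpha\beta}}[A]=1-\alpha\,w(x^0),\qquad
E_{S_{\alpha\beta}}[(m_0-m_1)^{\otimes N}]=(-1)^\beta .
\end{equation}
These arrays may have negative entries, which we now remove at a small cost.

Both $u_0$ and $u_1$ are nonnegative where $p$ vanishes. Hence
$S_{\alpha\beta}(x)\geq0$ if $p(x_i)=0$ for some $i$. For any other $x$, put
$\bar u_j=N^{-1}\sum_iu_j(x_i)/p(x_i)$. As $w\geq0$, we have
$1+\bar u_0+\bar u_1\geq0$, and so
\[
S_{\alpha\beta}(x)=p^{\otimes N}(x)\,(1+\alpha\bar u_0+\beta\bar u_1)
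\geq-p^{\otimes N}(x)\,(\bar u_0^++\bar u_1^+).
\]
Let $Y$ bound $|u_0/p|$ and $|u_1/p|$ on the support of $p$. For large $N$, the
inequality $\ln(1+t)\geq t-t^2$, valid for $|t|\leq1/2$, gives
\[
(p+u_j/\sqrt N)^{\otimes N}(x)\geq p^{\otimes N}(x)\,e^{\sqrt N\bar u_j-Y^2}
\geq p^{\otimes N}(x)\,e^{-Y^2}\sqrt N\,\bar u_j^+ .
\]
Define
\[
U=\frac{e^{Y^2}}{\sqrt N}\sum_{j=0}^1(p+u_j/\sqrt N)^{\otimes N}.
\]
For large $N$ this array is nonnegative, has mass $\zeta=2e^{Y^2}/\sqrt N$, and
satisfies $S_{\alpha\beta}+U\geq0$. By (F1),
$S'_{\alpha\beta}\doteq(S_{\alpha\beta}+U)/(1+\zeta)$ lies in $K_N$. Both $E_U[A]$
and $|E_U[(m_0-m_1)^{\otimes N}]|$ are at most $\zeta$, the latter because
$|m_0-m_1|\leq m$. Thus $S'_{\alpha\beta}$ satisfies Expression (\ref{eq:read}) in
the limit $N\to\infty$.

It remains to amplify the signal on $\alpha$. We repeat $\alpha$ and split $\beta$
into random shares, a device familiar from oblivious transfer \cite{CK}. Let
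$L=MN$. Let $Q_{\alpha\beta}$ be the average of
$S'_{\alpha\beta_1}\otimes\dots\otimes S'_{\alpha\beta_M}$ over all bits
$\beta_1,\dots,\beta_M$ with sum $\beta$ modulo two. Then
\[
Q_{\alpha\beta}=\Big(\frac{S'_{\alpha0}+S'_{\alpha1}}2\Big)^{\otimes M}
+(-1)^\beta\Big(\frac{S'_{\alpha0}-S'_{\alpha1}}2\Big)^{\otimes M}.
\]
The last term does not depend on $\alpha$, which proves (i). Let $a_0$ indicate
that $x^0$ does not occur in the block, let $a_1=1-a_0$, and let
\[
b_\beta=\tfrac12\big(m^{\otimes L}+(-1)^\beta(m_0-m_1)^{\otimes L}\big)\geq0 .
\]
Then (ii) holds. As $N\to\infty$, we have
$E_{Q_{\alpha\beta}}[a_0]\to(1-\alpha w(x^0))^M$ and
$E_{Q_{\alpha\beta}}[b_\beta]\to1$. Choosing first $M$ and then $N$ large gives
(iii). $\Box$

\subsection{A cycle of parity checks}

Arithmetic on bits is over $\F$. Let $\sigma=10^{-6}$ and let $k\geq1/\sigma$ be an
integer. The Appendix supplies a $2k\times k$ binary matrix $G$, a vector
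$h\in\F^{2k}$, and a signed measure $\pi$ of mass one for a variable $\xi\in\F^k$,
with the following properties.
\begin{itemize}
\item[(G1)] $G$ has at most $5$ ones in each row and at most $10$ in each column.
\item[(G2)] The Hamming distance from $h$ to $W\doteq\{G\lambda:\lambda\in\F^k\}$ is
at least $k/5$.
\item[(G3)] The marginal of $\pi$ on any set $J$ of at most $\sigma k$ coordinates
is a probability distribution. Under it, $(G\xi)_l=h_l$ for every row $l$ whose
support lies in $J$.
\end{itemize}
So $G\xi=h$ has no solution, but $\pi$ imitates one on small sets of coordinates.
Such objects are due to Grigoriev \cite{Grigoriev} and Schoenebeck
\cite{Schoenebeck}.

Consider four groups $O_1,\dots,O_4$ of $3k$ bits each, with indices taken modulo
four. Group $O_j$ consists of two strings, $z_j\in\F^{2k}$ and $y_j\in\F^k$. We call
each of the following $8k$ scalar equations a {\em check}:
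\begin{equation}\label{eq:checks}
z_{j+1}=z_j+Gy_j+\omega_jh\quad(j=1,\dots,4),\qquad
(\omega_1,\omega_2,\omega_3,\omega_4)=(0,0,0,1).
\end{equation}
A check involves at most $7$ bits, and a bit occurs in at most $10$ checks. Three
steps of the cycle preserve the coset of $W$ and the fourth shifts it by $h$.
This is the pattern of the Popescu--Rohrlich box \cite{PR}, with cosets in place
of single bits.

Given a set $S$ of bits, say that $j$ is {\em light} for $S$ if
$|S\cap O_j|\leq\sigma k/5$. Say that $S$ is {\em admissible} if at least one of
$1,3$ and at least one of $2,4$ are light for $S$.

\begin{Lemma}\label{lem:cycle}
There is a signed measure $\nu$ for the $12k$ bits whose marginal on every
admissible set $S$ is a probability distribution satisfying all checks that
involve only bits of $S$. Its marginal for $z_1$ gives probability $1/2$ to $W$.
\end{Lemma}
{\em Proof.}
For $i=1,\dots,4$, define a signed measure $\nu_i$ as follows. Take the product of
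$\pi$ for $\xi$, the uniform distribution for
$\lambda_1,\dots,\lambda_4\in\F^k$, and the uniform distribution on the two
solutions $t\in\F^4$ of
\[
t_j+t_{j+1}=\omega_j+1\{j=i\}\qquad(j=1,\dots,4).
\]
Let $\nu_i$ be the image of this product under
\[
z_j=G\lambda_j+t_jh,\qquad y_j=\lambda_j+\lambda_{j+1}+1\{j=i\}\,\xi .
\]
The checks with $j\neq i$ hold identically. Those with $j=i$ reduce to $G\xi=h$.

Suppose $i$ is light for $S$. Let $J$ consist of the positions of $y_i$ that belong
to $S$, together with the supports of the rows $l$ such that bit $l$ of $z_i$
belongs to $S$. Then $|J|\leq\sigma k$. The bits in $S$ depend on $\xi$ only through
its coordinates in $J$. By (G3), the marginal of $\nu_i$ on $S$ is a probability
distribution that satisfies all checks within $S$.

This marginal is also that of $\nu_{i-1}$. Indeed, in the definition of
$\nu_{i-1}$, use $\lambda_i+\xi$ and $t_i+1$ as new variables in place of
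$\lambda_i$ and $t_i$. The product measure and all the formulas become those of
$\nu_i$, except that $z_i$ acquires the extra term $G\xi+h$. The bits in $S$ again
depend on $\xi$ only through $J$, and (G3) says that the extra term vanishes on
$S$.

If $S$ is admissible, its light indices form a nonempty connected subset of the
four-cycle. So all the measures $\nu_i$ with $i$ light have the same marginal
$\nu^S$ on $S$. These marginals are consistent, because an index that is light for
$S$ is light for each subset of $S$. Now define $\nu$ by its Fourier coefficients.
The coefficient of the character $(-1)^{\mbox{\scriptsize sum of the bits in }S}$
is its expectation under $\nu^S$ if $S$ is admissible, and is zero otherwise. Then
$\nu$ has marginal $\nu^S$ on every admissible $S$. The last claim holds because
$t_1$ is uniform and $h\notin W$. $\Box$

\subsection{Failure of the weak law}

The two constructions combine to give the main result.

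\begin{Theorem}\label{th:failure}
Suppose $K$ is precisely assessed and is not a simplex. There is $\delta>0$ such
that, for every sufficiently large $n$, some function $f_n$ on $\X^n$ with unit
differences and some $P\in K_n$ satisfy
\[
P\big(f_n\geq\uE_K[f_n]+\delta n\big)\geq\tfrac13 .
\]
This remains true if $\uE_K[f_n]$ is replaced by the larger quantity
$\uE_{K^{\delta/n}}[f_n]$.
\end{Theorem}
{\em Proof.}

\noindent{\em Step 1: layout.}
Join $O_1$ to $O_3$, and $O_2$ to $O_4$, by $d$-regular bipartite multigraphs.
Choose them so that any two sets of more than $\sigma k/5$ bits on opposite sides
are joined by an edge. By the Appendix, an absolute constant $d$ suffices. Call a
set of bits {\em readable} if no edge has both endpoints in it. Readable sets are
admissible, and each $O_j\cup O_{j+1}$ is readable.

Apply Lemma \ref{lem:block} with $\eta=1/(7200d)$, and put
$k=\lfloor n/(6dL)\rfloor$. Give each of the $6kd$ edges $c$ its own block $x_c$ of
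$L$ variables. Any remaining variables are ignored by $f_n$. Under $P$ they are
independent of everything else, with a fixed law in $K$.

\medskip\noindent{\em Step 2: the function.}
Let $S$ be readable, and let $C(S)$ be the set of edges with an endpoint in $S$.
For $c\in C(S)$, let $(e^c_0,e^c_1)$ be $(a_0,a_1)$ if that endpoint lies in
$O_1\cup O_2$, and $(b_0,b_1)$ otherwise. An assignment $s\in\F^{C(S)}$ gives a
value to each bit of $S$, namely the sum of $s_c$ over the $d$ edges at that bit.
Write $\Sigma s$ for these values. For a real function $\psi$ of the bits in $S$,
define a function on $\X^n$ by
\[
\lift{\psi}_S(x)=\sum_{s\in\F^{C(S)}}\psi(\Sigma s)\prod_{c\in C(S)}e^c_{s_c}(x_c).
\]
The map $\psi\mapsto\lift\psi_S$ is linear and preserves inequalities.

With $\mathrm{dist}$ denoting Hamming distance, put
\[
\phi(z)=\mathrm{dist}(z,h+W)-\mathrm{dist}(z,W)\qquad(z\in\F^{2k}).
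\]
Changing one bit changes $\phi$ by at most $2$, and $|\phi|\leq2k$. Also
$\phi(z+Gy)=\phi(z)$, $\phi(z+h)=-\phi(z)$, and $\phi\geq k/5$ on $W$. Let
$\chi_{jl}$ indicate that row $l$ of the $j$th equation in Expression
(\ref{eq:checks}) fails. Define
\[
f=\lift{\phi(z_1)}-\sum_{j=1}^4\sum_{l=1}^{2k}\lift{\chi_{jl}} .
\]
When the subscript is omitted, $S$ is the set of bits of $z_j$ for $\phi(z_j)$, and
the set of bits of the check for $\chi_{jl}$.

Since $a_0,a_1$ are indicators, $\lift{\phi(z_1)}=\phi(\hat z)$ for a string
$\hat z=\hat z(x)$ whose bits depend on disjoint sets of variables. Each variable
occurs in at most $20$ of the terms $\lift{\chi_{jl}}$, and each such term lies
between $0$ and $(\max m)^{7dL}$. So $f$ has differences at most
$B\doteq2+20(\max m)^{7dL}$, a constant that does not depend on $n$.

\medskip\noindent{\em Step 3: the upper expectation of $f$ is small.}
Let $\theta\geq0$ be such that $\rho\doteq(1+\theta\max m)^n-1\leq1$, and take any
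$P'\in(K^\theta)_n$. On $K^\theta$, the expectation of $m$ is within $\theta\max m$
of one. Suppose $g$ does not depend on the coordinates in a set $I$. Applying
Expression (\ref{eq:factor}) repeatedly to the positive and negative parts of $g$
gives
\[
\Big|E_{P'}\Big[g\prod_{i\in I}m(X_i)\Big]-E_{P'}[g]\Big|\leq\rho\,E_{P'}[|g|].
\]
By Lemma \ref{lem:block}(ii), this implies
$E_{P'}[|\lift\psi_S|]\leq(1+\rho)\max|\psi|$. By the same lemma, if
$S\subseteq S'$ are readable, then $\lift\psi_{S'}$ equals $\lift\psi_S$ times
factors $m(x_i)$ at further coordinates. Therefore
\begin{equation}\label{eq:context}
\big|E_{P'}[\lift\psi_{S'}]-E_{P'}[\lift\psi_S]\big|\leq2\rho\max|\psi| .
\end{equation}

The strings $z_{j+1}$ and $z_j+Gy_j+\omega_jh$ differ in exactly $\sum_l\chi_{jl}$
places. So, as functions of the bits in $O_j\cup O_{j+1}$,
\[
\phi(z_j)-(-1)^{\omega_j}\phi(z_{j+1})\leq2\sum_l\chi_{jl}.
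\]
Apply $\lift{\cdot}_{O_j\cup O_{j+1}}$, take expectations, and use Expression
(\ref{eq:context}) on each term. With $\varphi_j=E_{P'}[\lift{\phi(z_j)}]$, we get
\[
\varphi_j-(-1)^{\omega_j}\varphi_{j+1}\leq2\sum_lE_{P'}[\lift{\chi_{jl}}]+16\rho k .
\]
The four left-hand sides add up to
$(\varphi_1-\varphi_2)+(\varphi_2-\varphi_3)+(\varphi_3-\varphi_4)
+(\varphi_4+\varphi_1)=2\varphi_1$. Hence
\begin{equation}\label{eq:upper}
\uE_{K^\theta}[f]\leq32\rho k .
\end{equation}
In particular, $\uE_K[f]\leq0$.

\medskip\noindent{\em Step 4: the distribution $P$.}
Start from the signed measure $\nu$ of Lemma \ref{lem:cycle}. Independently for
each bit, split it into $d$ {\em shares}, one for each edge at that bit, chosen
uniformly subject to their sum being the bit. Edge $c$ receives a share $\alpha_c$
from its endpoint in $O_1\cup O_2$, and a share $\beta_c$ from its other endpoint.
Let $\tilde\nu$ be the resulting signed measure for all the shares.

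Select one of the two shares on every edge. The bits whose shares are all
selected form a readable set $S$. The selected shares of the other bits are
uniform and independent, whatever the values of the bits. So the marginal of
$\tilde\nu$ on the selected shares is obtained from $\nu^S$ by randomization, and it
is a probability distribution.

A nonnegative additive function can be written as $g'(\alpha)+g''(\beta)$ with
$g',g''\geq0$: shift a constant so that $\min g'=0$. Expanding a product of such
sums gives terms that each depend on one share per edge. We conclude that
\begin{equation}\label{eq:positive}
E_{\tilde\nu}\Big[\prod_cg_c(\alpha_c,\beta_c)\Big]\geq0
\quad\mbox{whenever all $g_c$ are nonnegative and additive.}
\end{equation}
Now define
\[
P(x)=E_{\tilde\nu}\Big[\prod_cQ_{\alpha_c\beta_c}(x_c)\Big].
\]
This array is nonnegative by Expression (\ref{eq:positive}) and Lemma
\ref{lem:block}(i). It has mass one and its slices lie in $V$. So, with the
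remaining variables added, $P\in K_n$ by (F1).

\medskip\noindent{\em Step 5: $f$ is often large under $P$.}
By Lemma \ref{lem:block}, for $s\in\{0,1\}$ we can write
\[
E_{Q_{\alpha\beta}}[a_s]=(1-\eta)\,1\{s=\alpha\}+\eta\,g_s(\alpha,\beta),
\]
where $g_0,g_1$ are nonnegative and additive, and $g_0+g_1=1$. There is a
decomposition of the same kind for $b_s$, with $1\{s=\beta\}$ in place of
$1\{s=\alpha\}$, because $E_{Q_{\alpha\beta}}[m^{\otimes L}]=1$.

Fix a readable $S$, and substitute these decompositions into
\[
\mu_S(s)\doteq E_P\Big[\prod_{c\in C(S)}e^c_{s_c}\Big].
\]
This expresses $\mu_S$ as a mixture indexed by the set $D$ of edges at which the
second term is chosen. Each edge belongs to $D$ with probability $\eta$. Each
component of the mixture is nonnegative by Expression (\ref{eq:positive}). Its
marginal outside $D$ is the law under $\tilde\nu$ of the corresponding shares of the
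bits in $S$. So $\mu_S$ is a probability distribution, and it can be coupled with
those shares so that they agree outside $D$. Consequently $E_P[\lift\psi_S]$ is the
expectation of $\psi$ under a distribution that can be coupled with $\nu^S$ so that
each bit differs with probability at most $d\eta$.

For the bits of a check, this gives $E_P[\lift{\chi_{jl}}]\leq7d\eta$. The penalty
$\sum_{j,l}\lift{\chi_{jl}}$ is thus a nonnegative variable with mean at most
$56kd\eta$. It exceeds $k/20$ with probability at most $1120d\eta$.

For the bits of $z_1$, we get a coupling of $\hat z$ with a string $z_1$ that lies in
$W$ with probability $1/2$. The mean of $|\phi(\hat z)-\phi(z_1)|$ is at most
$4kd\eta$, so this quantity exceeds $k/20$ with probability at most $80d\eta$. Since
$\phi\geq k/5$ on $W$,
\[
P(f\geq k/10)\geq\tfrac12-1200d\eta=\tfrac13 .
\]

Finally, put $f_n=f/B$. Choose $\delta>0$ so that $e^{\delta\max m}-1\leq1/640$, and
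so that $\delta n\leq k/(20B)$ for all large $n$. With $\theta=\delta/n$, Expression
(\ref{eq:upper}) gives $\uE_{K^\theta}[f]\leq k/20$, and the theorem follows. $\Box$

\medskip
We can now classify the precisely assessed credal sets, and show that Expression
(\ref{eq:relax}) has the right order.

\begin{Theorem}\label{th:dichotomy}
For a precisely assessed credal set $K$, the following are equivalent:
\begin{itemize}
\item[(a)] $K$ is a simplex;
\item[(b)] $\kappa(K)\leq1$;
\item[(c)] $\kappa(K')<\infty$ for every credal set $K'$ with $\widehat{K'}=K$;
\item[(d)] Expression (\ref{eq:weaklaw}) holds for all $\epsilon>0$ and all
sequences $f_n$ with unit differences.
\end{itemize}
If these conditions fail, there is $c>0$ such that, for all small $\theta>0$, every
credal set $K'$ with $K\subseteq K'\subseteq K^\theta$ has $\kappa(K')\geq c/\theta$.
In particular,
\[
c/\theta\leq\kappa(K^\theta)\leq1/\theta .
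\]
\end{Theorem}
{\em Proof.}
Assume (a). By Expression (\ref{eq:latent}), every element of $K_n$ is a mixture of
product measures that belong to $K_n$, so McDiarmid's inequality gives (b).
Theorem \ref{th:simplex} gives (c). Each of (b) and (c) implies (d), and (d)
implies (a) by Theorem \ref{th:failure}.

For the last claim, take $n=\lfloor\delta/\theta\rfloor$ in Theorem
\ref{th:failure}. Then $P\in K'_n$ and
$\uE_{K'}[f_n]\leq\uE_{K^{\delta/n}}[f_n]$. Any constant $\kappa$ that is valid for
$K'$ must therefore satisfy $1/3\leq e^{-2\delta^2n/\kappa}$. That is,
$\kappa\geq2\delta^2\lfloor\delta/\theta\rfloor/\ln3$. $\Box$

\medskip
In Example \ref{ex:mean}, therefore, sums obey Cozman's Azuma-type inequality,
while other functions with bounded differences violate the weak law. Now allow the
conditional means to lie in $[-\theta,\theta]$. The resulting credal set lies
between $K$ and $K^\theta$, and Theorem \ref{th:slack} applies with
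$g(x)=(\theta\pm x)/4$. For small $\theta$, its constant is thus between $c/\theta$
and $4/\theta$.

In Example \ref{ex:box}, we obtain $n$-party games with independent binary
questions and binary answers, in which each party affects the payoff by at most
one. Yet some non-signalling strategy beats the optimal non-signalling expected
payoff by $\delta n$, with probability at least $1/3$.

The failure does not depend on the presence of zero probabilities. Take $p$ in the
relative interior of $K$, and let $t=\delta/12$. Resample each coordinate of $P$
from $p$ with probability $t$. By Markov's inequality, $f_n$ changes by more than
$\delta n/2$ with probability at most $1/6$. The normalized slices now lie in
$(1-t)K+tp$. So the weak law fails for every credal set between $(1-t)K+tp$ and $K$.

\section{Discussion}

The inequalities for sums in \cite{Cozman,CM} are the same under forward
irrelevance, epistemic independence and strong independence. For general functions
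with bounded differences, the weakest and the strongest of these assumptions
always give concentration, but the intermediate one does not. Imprecision helps
here: an arbitrarily small relaxation of the marginal model restores Gaussian
tails. Theorem \ref{th:failure} shows that, after a relaxation by $\theta$, the weak
law may need on the order of $1/\theta$ variables to take effect.

The simplex condition has a precedent in the theory of cones. When $K$ is
precisely assessed, (F1) and (F3) identify the cone over $K_n$ with a maximal
tensor power. The strong product corresponds to the minimal tensor power. Aubrun,
Lami, Palazuelos and Pl\'avala \cite{ALPP} proved that the minimal and maximal
products of two proper cones coincide exactly when one of the cones has a simplex
as a base. Their proof also extracts a square-like structure from a general cone.
Lemma \ref{lem:block} extracts an almost exact square from a tensor power, with one
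of its two bits visible in the outcome. In these terms, Theorem \ref{th:dichotomy}
says that a precisely assessed model has concentration of measure only when
epistemic and strong independence coincide.

Describing non-signalling models by signed measures, as in Lemma \ref{lem:cycle},
is a known device \cite{AB}. Concentration bounds for non-signalling games have been
proved under parallel repetition with a fixed number of players \cite{LW}. In
Example \ref{ex:box} it is the number of players that grows. We are not aware of
earlier results, positive or negative, on Expression (\ref{eq:McD}) for general
functions under the independent natural extension.

The classification is not complete for arbitrary credal sets. If $\hat K$ is not a
simplex, we have proved failure when $K$ equals $\hat K$ or fills most of it. We do
not know whether concentration can hold when $K$ is a small set deep inside such a
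polytope. The proof of Lemma \ref{lem:block} uses distributions on the boundary of
$\hat K$, so that case needs a different argument.

\appendix
\section{Two auxiliary constructions}

Both constructions are standard. Proofs are included to fix the parameters.

\paragraph{The objects $G$, $h$ and $\pi$.}
Give each of $2k$ rows $5$ sockets and each of $k$ columns $10$ sockets. Match row
sockets to column sockets uniformly at random, and let $G$ count the connections
modulo two. Then (G1) holds.

Fix $t\leq2\sigma k$ rows and reveal their $5t$ connections in turn. Each lands in a
column already hit with conditional probability at most $50t/(10k-5t)\leq10t/k$. If
this happens fewer than $2t$ times, at least $t$ columns are hit exactly once. The
probability that it happens at least $2t$ times for some set of $t$ rows is at most
\[
\binom{2k}{t}2^{5t}(10t/k)^{2t}\leq(6400\,e\,t/k)^t\leq3^{-t}.
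\]
These bounds sum over $t\geq1$ to less than one. So, with $|\cdot|$ denoting Hamming
weight, some $G$ satisfies
\begin{equation}\label{eq:expansion}
|G^{\top}\tau|\geq|\tau|\quad\mbox{for all $\tau\in\F^{2k}$ with $|\tau|\leq2\sigma k$.}
\end{equation}

At most $2^k\,2^{2kH(1/10)}$ points lie within distance $k/5$ of $W$, where $H$ is the
binary entropy function. As $H(1/10)<1/2$, some $h$ satisfies (G2).

Following \cite{Grigoriev,Schoenebeck}, define $\pi$ by its Fourier coefficients.
The coefficient at $G^\top\tau$ is $(-1)^{\tau\cdot h}$ for $|\tau|\leq\sigma k$, and
all other coefficients are zero. This is well defined, since Expression
(\ref{eq:expansion}) makes $G^\top$ injective on these vectors. For
$|J|\leq\sigma k$, let $T$ be the set of $\tau$ such that $|\tau|\leq\sigma k$ and
$G^\top\tau$ is supported in $J$. If $\tau,\tau'\in T$, then
$|\tau+\tau'|\leq|G^\top(\tau+\tau')|\leq\sigma k$, so $T$ is a subspace. The Fourier
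transform of the marginal of $\pi$ on $J$ is therefore a character on the subspace
$G^\top T$, and is zero elsewhere. Hence this marginal is the uniform distribution on
the solutions of $\tau\cdot(G\xi+h)=0$, $\tau\in T$. The set $T$ contains the unit
vector of every row supported in $J$, which proves (G3).

\paragraph{The bipartite multigraphs.}
Take the union of $d$ independent uniform perfect matchings between two sets of size
$3k$, and put $\varepsilon=\sigma/15$. Fix subsets on opposite sides, each with more
than $\sigma k/5=3k\varepsilon$ elements. One matching has no edge between them with
probability at most $(1-\varepsilon)^{3k\varepsilon}\leq e^{-3k\varepsilon^2}$. There
are at most $4^{3k}$ pairs of subsets. So the required multigraph exists for any
$d>\varepsilon^{-2}\ln4$.

\end{document}
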